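# Gain and Saturation of Convex Nyström Ensembles

Claude

*Autonomous unpublished manuscript*

Kernel matrices are often too large to store, and the Nyström method replaces such a matrix by a rank-$k$ approximation built from $l$ of its columns. The Ensemble Nyström method of Kumar, Mohri and Talwalkar [11, 12] computes $p$ of these approximations, called experts, and returns a weighted sum. In their experiments the error drops quickly as $p$ grows and then levels off. They ask why this happens and whether the error can be driven to zero [12, Sect. 4]. Their error bound covers convex weights, but its leading term does not involve $p$.

This paper determines how much a convex ensemble can gain over its experts, and how many experts it takes to realize the gain. Both answers are governed by the rank $k$. The upper bounds hold for every kernel matrix and do not depend on its size, spectrum or coherence, or on $l$.

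First, a convex ensemble improves on the weighted mean error of its experts by a factor of at most $\min\{p,k+1\}$ in the spectral norm, and at most the square root of this in the Frobenius norm. This holds however the columns are chosen, and both constants are attained.

Second, suppose the experts are drawn independently, so that their plain average converges. Table 1 gives the worst-case ratio between the spectral error with $p$ experts and the error of that limit. With the best convex weights, $O(k/\varepsilon^2)$ experts bring the ratio down to $1+\varepsilon$, and the same weights do so in every unitarily invariant norm. Exponential weights lose a factor $\log k$ in the number of experts. Uniform weights can still be off by a factor of order $k$ after any prescribed number of experts.

| Weights | Worst-case ratio | Range where the bounds match |
|---|---|---|
| Best convex | $1+\Theta\big(\max\{k/p,\sqrt{k/p}\}\big)$ | $75\le p\le c\,k^2/\log(2k)$ |
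| Exponential, with exact errors and a tuned parameter | $1+\Theta\big(\sqrt{k\log k/p}\big)$ | $k$ large, $p\ge c'k\log k$ |
| Uniform | $\Theta(k)$ | $k\ge2$, $p\ge24$ |

**Table 1** Here $c,c'$ are absolute constants. Each upper bound holds with probability $9/10$ for every matrix and sampling scheme. Each lower bound holds with probability $9/10$ under uniform sampling, for a unit-diagonal matrix and a value of $l$ that may depend on $k$ and $p$.

Sect. 1 fixes the notation and describes the algorithms. Sect. 2 proves the bound on the gain and the upper bounds of Table 1. Sect. 3 constructs the matching examples. Sect. 4 lists what remains open, and Sect. 5 discusses earlier work.

## 1 Algorithms

Let $K\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD). We write $\preceq$ for the semidefinite order and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Schatten norm $\|\cdot\|_{(q)}$ is the $\ell_q$ norm of the singular values. Thus $\|\cdot\|_{(2)}$ is the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_{(\infty)}$ is the spectral norm $\|\cdot\|_2$.

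A symmetric matrix $D$ has positive and negative parts $D_+,D_-\succeq0$, and $|D|=D_++D_-$. The $b\times b$ all-ones matrix is $J_b$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

### 1.1 Standard Nyström method

Let $C$ consist of $l$ columns of $K$, let $W$ be the corresponding principal submatrix, and let $W_k$ be a best approximation of $W$ of rank at most $k$, obtained by truncating its eigendecomposition. The Nyström approximation is $\widetilde K=CW_k^+C^\top$. If $K=X^\top X$, then $\widetilde K=X^\top PX$ for an orthogonal projector $P$ of rank at most $k$. Hence

$$0\preceq\widetilde K\preceq K,\qquad \operatorname{rank}\widetilde K\le k. \tag{1}$$

We call any matrix satisfying (1) a *rank-$k$ expert*, and $R=K-\widetilde K$ its *residual*. The upper bounds use nothing else about the method.

### 1.2 Ensemble Nyström

For $\mu$ in the probability simplex $\Delta\subset\mathbb R^p$, the ensemble is $\widetilde K^{ens}=\sum_r\mu_r\widetilde K_r$. Its residual is $\sum_r\mu_rR_r$. We consider three choices of $\mu$.

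- The *uniform weights* are $\mu_r=1/p$.
- The *exponential weights* are $\mu_r\propto\exp(-\eta\|R_r\|_2)$. This is the rule of [12] with the spectral error measured on all columns.
- The *best convex weights* minimize the error over $\Delta$.

A *sampling scheme* is a finitely supported distribution $\pi$ on rank-$k$ experts. *Uniform sampling* is the scheme that applies the Nyström method to a uniformly random set of $l$ distinct columns. For independent experts, the law of large numbers shows that the residual of the uniform ensemble converges to

$$\bar R=\mathbb E_\pi R .$$

The algorithm of [12] uses disjoint column sets. Its law is within $(pl)^2/n$ of that of independent sets in total variation, and $n$ can be arbitrarily large in all examples of Sect. 3. Theorem 2 below is deterministic, and we explain after Theorem 3 how that theorem applies to disjoint sets for every $n$.

## 2 Theoretical Analysis

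Besides standard scalar concentration bounds, this section uses two trace inequalities. The first is the Araki–Lieb–Thirring inequality [2]. The second follows by iterating [18, Corollary 3.3].

**Theorem 1.** *(a) If $A,Z\succeq0$ and $q\ge1$, then $\operatorname{tr}(A^{1/2}ZA^{1/2})^q\le\operatorname{tr}(A^qZ^q)$.*

*(b) If $X_1,\dots,X_p$ are independent copies of a bounded random symmetric $m\times m$ matrix $X$, then $\mathbb E\operatorname{tr}\exp\big(\sum_rX_r-p\log\mathbb Ee^X\big)\le m$.*

A residual may have rank close to $n$. The following lemma shows that, measured relative to its mean, it nevertheless varies by only $O(k)$ in trace norm. Every residual in the support of a scheme has its range inside that of $\bar R$. Assuming $\bar R\ne0$, we restrict to this range and put

$$Z=\bar R^{-1/2}R\,\bar R^{-1/2},\qquad D=Z-I .$$

If $\bar R=0$, all experts are exact and the results of this section are trivial.

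**Lemma 1.** *For every sampling scheme, $\mathbb EZ=I$, $\ \mathbb E\operatorname{tr}|D|\le2k$ and $\mathbb E\|Z\|_2\le k+1$.*

*Proof.* The first claim holds by definition. The quadratic form of $R-\bar R=\mathbb E\widetilde K-\widetilde K$ is nonnegative on the kernel of $\widetilde K$, which has codimension at most $k$. So $R-\bar R$ has at most $k$ negative eigenvalues, and by congruence so does $D$.

Each of these eigenvalues of $D$ is at least $-1$, because $Z\succeq0$. Thus $\operatorname{tr}D_-\le k$. Since $\mathbb ED=0$, we get $\mathbb E\operatorname{tr}D_+=\mathbb E\operatorname{tr}D_-\le k$. Finally, $\|Z\|_2\le1+\operatorname{tr}D_+$. ∎

### 2.1 The largest possible gain

**Theorem 2.** *For any rank-$k$ experts $\widetilde K_1,\dots,\widetilde K_p$, any $\mu\in\Delta$ and any $q\in[1,\infty]$,*

$$\|K-\widetilde K^{ens}\|_{(q)}\ \ge\ \frac{\sum_r\mu_r\|K-\widetilde K_r\|_{(q)}}{\min\{p,k+1\}^{1-1/q}} . \tag{2}$$

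*For every $p$ and $k$, there is an ensemble of Nyström experts with nonzero error that attains equality for all $q$.*

*Proof.* Discard the experts of weight zero and regard $\mu$ as a sampling scheme, so that $\bar R=K-\widetilde K^{ens}$. Since $\mu_rZ_r\preceq I$ for each $r$, we have $\mathbb E\|Z\|_2\le p$. Together with Lemma 1, this gives $\mathbb E\|Z\|_2\le m:=\min\{p,k+1\}$.

For $q=\infty$, the claim follows from $R\preceq\|Z\|_2\bar R$. For finite $q$, Theorem 1(a) gives

$$\|R\|_{(q)}^q\le\operatorname{tr}(\bar R^qZ^q)\le\|Z\|_2^{q-1}\operatorname{tr}(\bar R^qZ).$$

By Hölder's inequality and $\mathbb EZ=I$,

$$\mathbb E\|R\|_{(q)}\le(\mathbb E\|Z\|_2)^{1-1/q}\big(\mathbb E\operatorname{tr}(\bar R^qZ)\big)^{1/q}\le m^{1-1/q}\|\bar R\|_{(q)} .$$

For equality, let $d=k+1$ and $K=I_d-(1-\tau)J_d/d$ with $0<\tau\le1$. By the Schur complement formula, the expert that uses every column except the $r$th has residual $\rho\,e_re_r^\top$, where

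$$\rho=\frac1{(K^{-1})_{rr}}=\frac{\tau d}{1+k\tau}.$$

Give weight $1/m$ to $m$ distinct experts of this kind and weight zero to any others. The error is $\rho\,m^{1/q-1}$. ∎

Applied to the support of a scheme, (2) bounds the limiting error from below:

$$\|\bar R\|_2\ge\frac{\mathbb E\|R\|_2}{k+1},\qquad \|\bar R\|_F\ge\frac{\mathbb E\|R\|_F}{\sqrt{k+1}} . \tag{3}$$

By the triangle and Markov inequalities, the uniform ensemble therefore has spectral error at most $10(k+1)\|\bar R\|_2$ with probability at least $9/10$. This is the upper bound in the last row of Table 1.

The experiments in [12] indicate that the gain survives truncating the ensemble to rank $k$. This is so even in the extremal example. Take $\tau<1$ and use all $d$ experts, so that $\widetilde K^{ens}=K-(\rho/d)I$. After truncation, the residual has $k$ eigenvalues equal to $\rho/d$ and one equal to $\tau=(1+k\tau)\rho/d$. The gain thus tends to $(k+1)^{1-1/q}$ as $\tau\to0$.

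The assumption $\mu\in\Delta$ is needed. For $\tau=1$, weight $1/k$ on all $d$ experts reproduces $K$ exactly.

### 2.2 Best convex weights

**Theorem 3.** *Let $0<\delta<1$, and draw $p\ge25\log(2/\delta)$ rank-$k$ experts independently from any sampling scheme.*

*(a) With probability at least $1-\delta$, some $\mu\in\Delta$ satisfies*

$$K-\widetilde K^{ens}\preceq\left(1+32\max\Big\{\frac kp,\sqrt{\frac kp}\Big\}+20\sqrt{\frac{\log(2/\delta)}p}\right)\bar R .$$

*(b) With probability at least $1-\delta$, some $\mu\in\Delta$ satisfies*

$$\|K-\widetilde K^{ens}\|_F^2\le\Big(1+\frac{612\,k}{\delta p}\Big)\|\bar R\|_F^2 .$$

Both sides in (a) are SPSD, so the inequality passes to every unitarily invariant norm. Lemma 1 controls only a first moment, and the weights must compensate for the lack of higher ones.

*Proof of (a).* We assign weights one expert at a time, using a barrier potential.

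*The potential.* By Lemma 1, there is a positive definite $H$ with $\operatorname{tr}H=1$ and $\mathbb E|D|\preceq3kH$: add a suitable positive multiple of $I$ to $\mathbb E|D|/(3k)$. For a parameter $h>0$ and symmetric $A$, define

$$\Phi(A)=\min_{u>\lambda_{\max}(A)}\Big\{u+h^2\operatorname{tr}\big(H(uI-A)^{-1}\big)\Big\}.$$

The objective diverges at both ends of the interval, so the minimum is attained. Also $\Phi(A)\ge\lambda_{\max}(A)$ and $\Phi(0)=2h$.

At the minimizer $u$, put $G=(uI-A)^{-1}$ and $Y=h^2GHG$. Stationarity gives $\operatorname{tr}Y=1$. By Cauchy–Schwarz,

$$\operatorname{tr}(HG)\le(\operatorname{tr}H)^{1/2}\big(\operatorname{tr}(HG^2)\big)^{1/2}=1/h .$$

For a fresh expert, let $a=\operatorname{tr}(G|D|)$ and $z=\operatorname{tr}(YZ)$. These are nonnegative, and

$$\mathbb Ea\le3k/h,\qquad\mathbb Ez=1 . \tag{4}$$

*One step.* We claim that for $0\le w\le1/(1+a)$,

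$$\Phi(A+wD)-\Phi(A)\le w\big(z-1+a(z+1)\big). \tag{5}$$

Indeed, $\|wG^{1/2}DG^{1/2}\|_2\le wa<1$. So $u>\lambda_{\max}(A+wD)$, and

$$(uI-A-wD)^{-1}=\sum_{j\ge0}w^jG(DG)^j .$$

Write $D=FSF$ with $F=|D|^{1/2}$ and $S=\operatorname{sign}(D)$. The matrix $T=FGF$ is SPSD with trace $a$, so $\|T\|_2\le a$. For $j\ge1$,

$$h^2\operatorname{tr}\big(HG(DG)^j\big)=\operatorname{tr}\big(FYF\,S(TS)^{j-1}\big).$$

For $j=1$ this equals $\operatorname{tr}(YD)=z-1$. For $j\ge2$ it is at most $a^{j-1}\operatorname{tr}(Y|D|)\le a^{j-1}(z+1)$, since $|D|\preceq Z+I$. Moreover,

$$\sum_{j\ge2}w^ja^{j-1}=w\,\frac{wa}{1-wa}\le wa .$$

Evaluating the objective for $A+wD$ at the same $u$ proves (5).

*The weights.* Let $L=\log(2/\delta)$ and $\psi=\max\{k/p,\sqrt{k/p}\}$, and set

$$\theta=\sqrt{L/p}\le\tfrac15,\qquad\alpha=\min\{1,\sqrt{k/p}\}\le\psi,\qquad h=3k/\alpha=3p\psi .$$

Start from $A_0=0$. At step $r$, compute $a_r$ and $z_r$ from $A_{r-1}$ and the $r$th expert, and let

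$$w_r=\frac1{(1+a_r)(1+\theta z_r)},\qquad A_r=A_{r-1}+w_rD_r .$$

Since $w_ra_r\le1-w_r$, the right side of (5) is at most $z_r/(1+\theta z_r)+1-2w_r$. With $\Omega=\sum_rw_r$, summing gives

$$\lambda_{\max}(A_p)\le2h+\sum_r\frac{z_r}{1+\theta z_r}+p-2\Omega . \tag{6}$$

We have $\exp\big(\theta z/(1+\theta z)\big)\le1+\theta z$. By (4), the right side has mean at most $e^\theta$ given the past. Iterating this and applying Markov's inequality, the sum in (6) is at most $p+L/\theta$ with probability at least $1-\delta/2$.

The weight $w_r\in(0,1]$ is a convex function of $(a_r,z_r)$. By (4) and Jensen's inequality, its mean given the past is at least $1/((1+\alpha)(1+\theta))$. The Azuma–Hoeffding inequality then gives, with probability at least $1-\delta/2$,

$$\frac\Omega p\ge\frac1{(1+\alpha)(1+\theta)}-\frac\theta{\sqrt2}\ge\max\Big\{\frac14,\ 1-\alpha-2\theta\Big\}.$$

On both events, (6) yields

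$$\lambda_{\max}(A_p)\le2h+L/\theta+2(p-\Omega)\le p(8\psi+5\theta).$$

For $\mu_r=w_r/\Omega$, we obtain $\sum_r\mu_rZ_r=I+A_p/\Omega\preceq(1+32\psi+20\theta)I$. Conjugating by $\bar R^{1/2}$ finishes the proof. ∎

*Proof of (b).* Scale so that $\|\bar R\|_F=1$. We construct a scheme with a bounded second moment and simulate it by rejection.

*A second moment bound.* Among probability distributions $\nu\le2\pi$, choose one that minimizes $\|\mathbb E_\nu R\|_F^2$. Write $Q=\mathbb E_\nu R$, $\ m=\|Q\|_F^2\le1$ and $\zeta=\langle R,Q\rangle\ge0$.

We claim that $\zeta\le2$ on the support of $\nu$. Since $\mathbb E_\pi\zeta=\langle\bar R,Q\rangle\le1$, we have $\pi(\zeta\le2)\ge1/2$. If the claim failed, then $\nu(\zeta\le2)<1\le2\pi(\zeta\le2)$. We could then move a little mass from an expert with $\zeta>2$ to one with $\zeta\le2$ while keeping $\nu\le2\pi$. This would decrease the objective to first order, a contradiction.

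If $Q\neq0$, define $Z$ relative to the scheme $\nu$. Then $R\preceq\|Z\|_2Q$, so

$$\|R\|_F^2\le\|Z\|_2\,\langle R,Q\rangle . \tag{7}$$

Lemma 1 now gives $\mathbb E_\nu\|R\|_F^2\le2(k+1)$. This also holds if $Q=0$.

*A tilt.* Let $\sigma^2$ be the variance of $\zeta$ under $\nu$, and set

$$N=\lceil p/6\rceil,\qquad t=\sqrt{6/(\delta N)},\qquad s=\min\{1/2,\,t/\sigma\},$$

with $s=1/2$ if $\sigma=0$. As $\mathbb E_\nu\zeta=m$, the formula $\nu'=(1-s(\zeta-m))\nu$ defines a probability distribution with $\nu'\le\frac32\nu\le3\pi$.

Under $\nu'$, the variable $\zeta$ has mean $m-s\sigma^2$ and variance at most $\frac32\sigma^2$. Also $\mathbb E_{\nu'}\|R\|_F^2\le3(k+1)$. By Cauchy–Schwarz, $Q'=\mathbb E_{\nu'}R$ satisfies

$$\|Q'-Q\|_F\le s\sigma\sqrt{2(k+1)}\le t\sqrt{2(k+1)} .$$

*Rejection.* Accept each drawn expert with probability $\nu'/(3\pi)$, evaluated at that expert. The overall acceptance probability is $1/3$. So at least $N$ experts are accepted, except with probability at most $e^{-p/18}\le\delta/2$.

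Given this event, the first $N$ accepted experts are independent with law $\nu'$. Let $M$ be the average of their residuals. By Chebyshev's inequality, each of the following fails with probability at most $\delta/4$:

$$\langle M-Q,Q\rangle\le\sigma t-s\sigma^2,\qquad\|M-Q'\|_F\le t\sqrt{2(k+1)} .$$

The choice of $s$ ensures $\sigma t-s\sigma^2\le t^2/2$. Therefore

$$\|M\|_F^2=m+2\langle M-Q,Q\rangle+\|M-Q\|_F^2\le1+t^2+8(k+1)t^2\le1+\frac{612k}{\delta p}.\qquad∎$$

To apply Theorem 3 to disjoint sampling, draw $\lfloor n/l\rfloor$ disjoint column sets and condition on their unordered collection. The $p$ sets used by the algorithm form a uniform $p$-subset of this collection. That subset can be coupled to contain $p$ independent draws from the collection. Theorem 3 therefore holds as stated, with $\bar R$ the residual of the uniform ensemble of all $\lfloor n/l\rfloor$ experts.

The same arguments show that a large ensemble can always be pruned.

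**Corollary 1.** *Let $R^*$ be the residual of any convex ensemble of rank-$k$ experts, and let $0<\varepsilon\le1$. Some convex ensemble of $O(k/\varepsilon^2)$ of these experts has residual $\preceq(1+\varepsilon)R^*$. Some convex ensemble of at most $\lceil k/\varepsilon\rceil$ of them has squared Frobenius error at most $(1+\varepsilon)\|R^*\|_F^2$.*

*Proof.* For the first claim, use the given weights as the scheme in Theorem 3(a), with $\delta=1/2$.

For the second, let $\nu$ minimize $\|\mathbb E_\nu R\|_F$ over all distributions on the given experts, and let $Q=\mathbb E_\nu R$. Optimality gives $\langle R,Q\rangle=\|Q\|_F^2$ on the support of $\nu$. By (7) and Lemma 1, $\mathbb E_\nu\|R\|_F^2\le(k+1)\|Q\|_F^2$. The average of $N$ independent draws from $\nu$ thus has expected squared error at most $(1+k/N)\|Q\|_F^2$. Take $N=\lceil k/\varepsilon\rceil$ and use $\|Q\|_F\le\|R^*\|_F$. ∎

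### 2.3 Exponential weights

The weights above depend on how the residuals are positioned relative to one another. Exponential weights use a single number per expert, yet they lose only a logarithm.

**Theorem 4.** *Draw $p\ge c_1k\log(2k)$ rank-$k$ experts independently from any sampling scheme with $\bar R\ne0$. Use exponential weights with $\eta=\sqrt{\log(2k)/(kp)}\,/\|\bar R\|_2$. Then, with probability at least $9/10$,*

$$\|K-\widetilde K^{ens}\|_2\le\Big(1+c_2\sqrt{k\log(2k)/p}\Big)\|\bar R\|_2 .$$

*Proof.* Scale so that $\|\bar R\|_2=1$, and put $x=\eta\|R\|_2$ and $w=e^{-x}$. By (3),

$$\mathbb E(1-w)\le\mathbb Ex\le2k\eta . \tag{8}$$

*Splitting the space.* Let $U$ be spanned by the eigenvectors of $K$ with eigenvalue greater than $2$. By (1), $\operatorname{tr}(K^+\widetilde K)\le k$ for every expert. A unit eigenvector $v$ with eigenvalue $\sigma>2$ contributes $1-v^\top\bar Rv/\sigma>1/2$ to $\operatorname{tr}(K^+\mathbb E\widetilde K)$, and all other contributions are nonnegative. Hence $\dim U\le2k$. With respect to $U\oplus U^\perp$, write

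$$R=\begin{bmatrix}A&B\\B^\top&\Gamma\end{bmatrix},\qquad T=\begin{bmatrix}0&wB\\wB^\top&\Gamma\end{bmatrix},$$

so that $wR\preceq(wA\oplus0)+T$.

*The term $T$.* Let $K_\perp$ be the restriction of $K$ to $U^\perp$. We have $0\preceq\Gamma\preceq K_\perp\preceq2I$, and $K_\perp-\Gamma$ has rank at most $k$. So $\|K_\perp-\Gamma\|_F^2\le4k$.

Positivity of $R$ gives $\|B\|_F^2\le\|\Gamma\|_2\operatorname{tr}A$, whose mean is at most $2\dim U\le4k$. It follows that $\mathbb E\|T-\mathbb ET\|_F^2\le12k$. By Chebyshev's inequality, with probability at least $29/30$,

$$\sum_rT_r\preceq p\,\mathbb ET+\sqrt{360kp}\;I . \tag{9}$$

*The block on $U$.* This step is void if $U=\{0\}$. Let $X=\eta wA/2$ and $w'=(1+w)/2$. Since $xe^{-x}\le1-e^{-x}$, we have $0\preceq X\preceq\frac{1-w}2I$. Thus

$$e^X\preceq I+X+X^2\preceq I+\tfrac\eta2w'A,\qquad \log\mathbb Ee^X\preceq\tfrac\eta2\,\mathbb E[w'A].$$

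By Theorem 1(b) and Markov's inequality, with probability at least $29/30$,

$$\sum_rw_rA_r\preceq p\,\mathbb E[w'A]+\frac{2\log(60k)}\eta I . \tag{10}$$

*Combining the bounds.* The matrix $\begin{bmatrix}A/2&B\\B^\top&2\Gamma\end{bmatrix}$ is congruent to $R$, so it is SPSD. Hence

$$R-(w'A\oplus0)-T=(1-w)\begin{bmatrix}A/2&B\\B^\top&0\end{bmatrix}\succeq-4(1-w)I .$$

By (8), $(\mathbb E[w'A]\oplus0)+\mathbb ET\preceq(1+8k\eta)I$. Also by (8) and Markov's inequality, $\sum_rw_r\ge p(1-60k\eta)$ with probability at least $29/30$. Taking $c_1=120^2$ ensures $60k\eta\le1/2$. On the three events together,

$$\|K-\widetilde K^{ens}\|_2\le\frac{1+8k\eta+2\log(60k)/(\eta p)+\sqrt{360k/p}}{1-60k\eta}.$$

Substituting the value of $\eta$ gives the claim. ∎

## 3 Lower Bounds

All examples in this section use actual Nyström experts, uniform sampling and a matrix with unit diagonal. In each of them $\bar R\ne0$.

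### 3.1 Best convex weights

**Theorem 5.** *Let $1\le p\le(k+1)^2/(300\log(k+1))$ and $l=k$. There is a unit-diagonal SPSD matrix $K$ with the following property. With probability at least $9/10$ over $p$ independent uniformly sampled experts, every $\mu\in\Delta$ satisfies*

$$\|K-\widetilde K^{ens}\|_2\ge\Big(1+c_3\max\Big\{\frac kp,\sqrt{\frac kp}\Big\}\Big)\|\bar R\|_2,\qquad\|K-\widetilde K^{ens}\|_F^2\ge\Big(1+\frac{c_3k}p\Big)\|\bar R\|_F^2 .$$

*Proof.* Let $d=k+1$. The hypothesis on $p$ forces $d\ge4$. Let $X\in\mathbb R^{d\times n}$ have independent columns uniform on the unit sphere, and let $K=X^\top X$. We first compute probabilities jointly over $X$ and the column sets.

*Reduction to random unit vectors.* Almost surely, any $k$ columns of $X$ span a hyperplane. If $u$ is its unit normal, the residual of the corresponding expert is $X^\top uu^\top X$. Thus $\bar R=X^\top\bar MX$, where $\bar M$ is the average of $uu^\top$ over all sets of $k$ columns.

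Each $uu^\top$ has mean $I/d$, and disjoint sets give independent terms. So $\mathbb E\|\bar M-I/d\|_F^2\le k^2/n$. Also $(d/n)XX^\top\to I$ in probability. For $M\succeq0$, the nonzero eigenvalues of $X^\top MX$ are those of $M^{1/2}XX^\top M^{1/2}$.

Consequently, for any $\gamma>0$ and all large $n$, the following holds with probability at least $0.99$ for all $\mu\in\Delta$ and $\xi\in\{2,F\}$:

$$\frac{\|K-\widetilde K^{ens}\|_\xi}{\|\bar R\|_\xi}\ge(1-\gamma)\frac{\|M_\mu\|_\xi}{\|I/d\|_\xi},\qquad M_\mu=\sum_r\mu_ru_ru_r^\top . \tag{11}$$

For large $n$, the $p$ column sets are also disjoint with probability at least $0.99$. Given this, $u_1,\dots,u_p$, taken with random signs, are independent and uniform on the sphere.

*One certificate for all weights.* Let $B=\sum_r(u_ru_r^\top-I/d)$, which has trace zero. We need three facts about it.

First,

$$u_r^\top Bu_r=1-\frac1d+\sum_{s\ne r}\Big((u_r^\top u_s)^2-\frac1d\Big).$$

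Given $u_r$, the variables $(u_r^\top u_s)^2$ are independent and nonnegative, with mean $1/d$ and second moment at most $3/d^2$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, shows that the sum is below $-1/4$ with probability at most $e^{-d^2/(96p)}\le d^{-3}$. By a union bound, $u_r^\top Bu_r\ge1/2$ for all $r$ with probability at least $0.99$. In that case $\langle M_\mu,B\rangle\ge1/2$ for every $\mu\in\Delta$.

Second, $\mathbb E\|B\|_F^2\le p$. So $\|B\|_F^2\le50p$ with probability at least $0.98$.

Third, the vectors $\sqrt d\,u_r$ are isotropic and sub-Gaussian with an absolute constant. By [19, Theorem 5.39], with probability at least $0.98$,

$$\lambda_{\min}\Big(d\sum_ru_ru_r^\top\Big)^{1/2}\ge\sqrt p-c_4\sqrt d .$$

Together with the trivial bound $B\succeq-(p/d)I$, this gives $B\succeq-\beta I$ for $\beta=\min\{p/d,\,2c_4\sqrt{p/d}\}$.

When all three facts hold, $B+\beta I$ is SPSD with trace $\beta d$. So for every $\mu\in\Delta$,

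$$d\,\|M_\mu\|_2\ge\frac{\langle M_\mu,B+\beta I\rangle}\beta\ge1+\frac1{2\beta},$$

$$d\,\|M_\mu\|_F^2=1+d\,\|M_\mu-I/d\|_F^2\ge1+\frac{d\,\langle M_\mu,B\rangle^2}{\|B\|_F^2}\ge1+\frac d{200p}.$$

Choose $\gamma$ small in terms of $k$ and $p$, and apply (11). The claimed inequalities hold with joint probability at least $0.93$. Hence they hold with at least this probability for some fixed $X$. ∎

The same matrices show that (3) is sharp under uniform sampling. As $n\to\infty$, the ratio of each expert's error to the limiting error tends to $\|uu^\top\|_\xi/\|I/d\|_\xi$. This equals $k+1$ in the spectral norm and $\sqrt{k+1}$ in the Frobenius norm.

### 3.2 Exponential weights

**Theorem 6.** *Let $k$ be sufficiently large and $p>k$. There are a unit-diagonal SPSD matrix $K$ and a sample size $l$ with the following property. With probability at least $9/10$ over $p$ independent uniformly sampled experts, the exponential weights satisfy, for every $\eta$,*

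$$\|K-\widetilde K^{ens}\|_2\ge\Big(1+\sqrt{k\log k/p}\Big)\|\bar R\|_2 .$$

*Proof.* Let $d=k+1$ and $K=I_d\otimes J_b$, which describes $d$ clusters of $b$ identical points. The nonzero eigenvalues of $W$ are the nonzero numbers of columns sampled from the clusters.

Suppose a single cluster $i$ has the smallest count. Then the expert reproduces the other $k$ diagonal blocks exactly, and its residual is the $i$th block. Given that there is no tie for the smallest count, $i$ is uniform by symmetry.

The probability $\gamma$ of a tie can be made arbitrarily small by taking first $l$ and then $b$ large. However ties are resolved, $\bar R\preceq(1/d+\gamma)K$. Hence $\|\bar R\|_2\le b(1/d+\gamma)$.

With probability at least $1-p\gamma$, none of the $p$ samples has a tie. All experts then have the same error, so the exponential weights are uniform for every $\eta$. The ensemble error is $b\max_iN_i/p$, where $N_i$ counts the experts that omit cluster $i$. These counts are multinomial with $p$ trials and $d$ equally likely outcomes.

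Slud's inequality [16] states that, for $d\ge4$ and an integer $t\in[p/d,p]$,

$$\Pr[N_i\ge t]\ge\Pr\left[g\ge\frac{t-p/d}{\sqrt{(p/d)(1-1/d)}}\right],$$

where $g$ is standard normal. Take $t=\lceil p/d+\sqrt{(p/d)\log d}\,\rceil$, which lies in this range for large $d$. Since $p\ge d$, the Gaussian threshold is at most $(\sqrt{\log d}+1)/\sqrt{1-1/d}$. Thus $\Pr[N_i\ge t]\ge d^{-2/3}$ for large $d$, uniformly in $p$.

Mallows' inequality for the multinomial distribution [13] gives

$$\Pr[\max_iN_i<t]\le\prod_i\Pr[N_i<t]\le\exp(-d^{1/3}).$$

So with probability at least $1-p\gamma-\exp(-d^{1/3})$, the ratio of the ensemble error to $\|\bar R\|_2$ is at least

$$\frac{1+\sqrt{d\log d/p}}{1+d\gamma}.$$

Since $d>k$, a sufficiently small $\gamma$ gives the claim. ∎

The proof applies to any convex weighting rule that gives equal weights to experts with equal errors.

### 3.3 Uniform weights

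For a fixed matrix and scheme, the uniform ensemble converges. The next result shows that it has no rate of convergence depending on $k$ and $p$ alone.

**Theorem 7.** *Let $k\ge2$ and $p\ge24$. There are a unit-diagonal SPSD matrix $K$ and a sample size $l\ge k$, with $\bar R\ne0$, that have the following property. With probability at least $9/10$ over $p$ independent uniformly sampled experts, one of the experts is exact, while the uniform weights give*

$$\|K-\widetilde K^{ens}\|_2\ge\frac k{12}\|\bar R\|_2,\qquad\|K-\widetilde K^{ens}\|_F\ge\frac{\sqrt k}{12}\|\bar R\|_F .$$

*Proof.* Let $K=I_k\otimes J_b$ and $n=kb$. An expert reproduces exactly those blocks that its sample meets. A given block is missed with probability $f_l=\binom{n-b}l/\binom nl$.

We have $f_0=1$ and $f_l\le(1-1/k)^l$. For $l\le n/4$, we also have $f_{l+1}/f_l=1-b/(n-l)\ge1/3$. So for large $b$, there is an $l$ for which $f=f_l$ satisfies

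$$4/p\le kf\le12/p\le1/2 .$$

Here $l\ge k$, because a smaller sample always misses a block, which would give $kf\ge1$. The limiting residual is $\bar R=fK$, with $\|\bar R\|_2=fb$ and $\|\bar R\|_F=fb\sqrt k$.

Two given blocks are both missed with probability $\binom{n-2b}l/\binom nl\le f^2$. By the Bonferroni inequalities, the probability that an expert is inexact lies between $kf(1-kf/2)\ge3/p$ and $1/2$. So with probability at least $1-e^{-3}-2^{-p}>9/10$, both an exact and an inexact expert occur.

An inexact expert leaves an error of at least $b/p$ in the uniform ensemble, in both norms. The claim follows from $1/(pf)\ge k/12$. ∎

## 4 Summary and Open Questions

A rank-$k$ expert can improve on the average expert in at most $k$ independent directions. This caps the gain of every convex ensemble at $\min\{p,k+1\}^{1-1/q}$ in the Schatten $q$-norm. It also limits the number of useful experts. With suitable convex weights, $O(k/\varepsilon^2)$ independent experts come within a factor $1+\varepsilon$ of the limit in the semidefinite order, and $O(k/\varepsilon)$ do so in the Frobenius norm, with probability $9/10$. The three weighting rules have different worst-case rates.

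Three questions remain.

- The lower bound for the best convex weights is proved only for $p$ up to order $k^2/\log k$. We do not know the exact rate beyond that range.
- Theorem 3 establishes the existence of good weights, and Theorem 4 uses exact errors and the value of $\|\bar R\|_2$. How many validation columns are needed to obtain the same rates?
- The regression weights of [12] need not be convex. Theorem 3 also bounds the error of the best unconstrained weights, but Theorem 2 fails for them and Theorem 5 does not cover them. What replaces these two results?

## 5 Bibliographical and Historical Remarks

The ensemble method, its weighting rules and the saturation question are due to Kumar, Mohri and Talwalkar [11, 12]. The closest earlier lower bounds are those of Wang and Zhang [20]. They treat ensembles with disjoint samples on particular matrices, in the Frobenius and nuclear norms, and list the spectral case as unknown. Theorem 2 instead compares an ensemble with its own experts, on every matrix and in every Schatten norm. Its extremal matrix is the simplex example that Deshpande, Rademacher, Vempala and Wang used for column selection [8].

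The limiting residual has a closed form under determinantal sampling; see Fanuel, Schreurs and Suykens [9]. The closest earlier result on the number of experts is due to Garg and Dereziński [10]. With ridge leverage score sampling, they show that averaging $O(\alpha\log n)$ suitably sized experts approximates $K+\lambda I$ within a factor $O(\alpha)$, after adding $\lambda I$. Theorem 3 controls the residual itself within a factor $1+\varepsilon$ of its limit. It holds for any scheme, without regularization or dependence on $n$.

The barrier method is due to Batson, Spielman and Srivastava [3]. Its extension to summands of arbitrary rank [7] would prune an ensemble to $O(n/\varepsilon^2)$ experts, compared with $O(k/\varepsilon^2)$ in the one-sided Corollary 1. Cohen, Nelson and Woodruff [6] use weighted barriers to replace dimension by stable rank. The corresponding quantity here, $\operatorname{tr}\bar R/\|\bar R\|_2$, can still be of order $n$.

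Our potential combines a weighted barrier with an optimized barrier position, the latter as in Allen-Zhu, Liao and Orecchia [1]. Srivastava and Vershynin [17] ran barrier arguments on independent vectors. Charikar, Steinhardt and Valiant [5] used such arguments to discard samples under a covariance bound alone. Lemma 1 is what allows these ideas to be applied to centered residuals of high rank, with $k$ in place of the dimension.

The averaging steps in Theorem 3(b) and Corollary 1 are Maurey's argument [15]. Damping large summands to obtain concentration, as in Theorem 4, follows Catoni [4] and, for matrices, Minsker [14].

## References

1. Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Symposium on Theory of Computing*, 2015.
2. H. Araki. On an inequality of Lieb and Thirring. *Letters in Mathematical Physics*, 19, 1990.
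3. J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.
4. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 2012.
5. M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *Symposium on Theory of Computing*, 2017.
6. M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268, 2015.
7. M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 12, 2016.
8. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.
9. M. Fanuel, J. Schreurs, and J. A. K. Suykens. Diversity sampling is an implicit regularization for kernel methods. arXiv:2002.08616, 2020.
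10. S. Garg and M. Dereziński. Faster low-rank approximation and kernel ridge regression via the Block-Nyström method. arXiv:2506.17556, 2025.
11. S. Kumar, M. Mohri, and A. Talwalkar. Ensemble Nyström method. In *Neural Information Processing Systems*, 2009.
12. S. Kumar, M. Mohri, and A. Talwalkar. Ensemble Nyström. In *Ensemble Machine Learning*. Springer, 2012.
13. C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 55, 1968.
14. S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46, 2018.
15. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
16. E. V. Slud. Distribution inequalities for the binomial law. *Annals of Probability*, 5, 1977.
17. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41, 2013.
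18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
19. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
20. S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013.
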